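# The Size of Branch-and-Price Trees for Generalized Cluster-wise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cluster-wise linear regression (CLR) divides $I$ entities, each with $L$ observations of $J$ predictors, into $K$ clusters and fits one regression per cluster. It is solved exactly by column generation on a set partitioning formulation, whose linear relaxation is reported to be integral in practice. We determine when this happens, and how much branching is needed otherwise, for a Gaussian mixture of regressions with $L$ of order $\log J$ and $J^3\le I\le J^{O(1)}$. Let $\Delta$ be the distance between the two closest coefficient vectors and let $m=J(1+\Delta^2/4)^{-L}$. If $m$ is polynomially small, the relaxation is integral with high probability. If $m$ is polynomially large, the logarithm of the size of the smallest branch-and-price tree equals $m$ up to powers of $\log J$. The lower bound holds for every branching rule that inspects a bounded number of entities at a time, even when pricing is exact and the optimum is known in advance. In contrast, for two clusters with proportional design Gram matrices, which includes 2-means, the relaxation has no gap on any data set.

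## 1 Introduction

Many clustering problems group objects by the regression model that fits them. A retailer, for instance, may pool products whose weekly sales react alike to seasons and promotions. Each product contributes several observations, and these must stay in one cluster. Park, Jiang, Klabjan and Williams [19] call this problem generalized CLR. It contains minimum sum-of-squares clustering (MSSC) as the case of identity design matrices.

Their exact algorithm applies column generation to a set partitioning formulation. They report that it never returned a fractional solution, and for this reason they omit branching. The same relaxation is almost always tight in experiments on MSSC [2, 23]. This leaves two questions. When can branching be omitted? When it cannot, does a small search tree suffice?

We answer both for the standard random model of the problem. The answer depends on the number of observations per entity. Above a threshold of order $\log J$, no branching is needed. Below it, every tree has size exponential in a power of $J$, and we determine that power.

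Our results are the following.

1. We prove a lower bound of $\exp(m/(\log J)^{O(1)})$ on the size of branch-and-price trees, and we match it with Ryan–Foster branching (Theorem 3). This is the main result.
2. We locate the integrality threshold at $L=\log J/\log(1+\Delta^2/4)$ and determine the integrality gap below it, up to logarithmic factors (Theorem 2).
3. We show that the relaxation is always exact for two clusters with proportional design Gram matrices (Theorem 1).

The lower bounds use no complexity assumption. They count nodes only, so they are separate from the hardness of the pricing problem.

Section 2 gives the formulation and the random model. Section 3 states the results on column generation and branch-and-price. All proofs are in Appendix A. We first discuss related work.

### 1.1 Literature Review

Column generation was developed for MSSC by du Merle *et al.* [16], Aloise *et al.* [2], and Sudoso and Aloise [23]. Carbonneau *et al.* [7] applied it to CLR, and Park *et al.* [19] to generalized CLR. The evidence for tightness in these works is computational. Barnhart *et al.* [5] survey branch-and-price, including the pair branching rule of Ryan and Foster [21].

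A second line of work studies compact relaxations of point clustering. Awasthi *et al.* [3] and Chen and Yang [10] give conditions under which such relaxations return a planted partition. De Rosa and Khajavirad [13] introduce a linear relaxation based on the ratio-cut polytope. De Rosa *et al.* [14] find it tight in nearly all experiments, although it can fail already for two clusters. Near our threshold, and everywhere below it, the optimal partition differs from the planted one on polynomially many entities. Mixtures of regressions with several observations per entity are studied as an estimation problem by Kong *et al.* [17].

Tree sizes on random integer programs have been bounded from below by Chvátal [11] and from above by Dey *et al.* [15]. We know of no earlier bounds of this kind for branch-and-price on a clustering model.

Several of our tools come from elsewhere. Producing near-optimal solutions by resampling a little of the noise is due to Chatterjee [8]. The uniform concentration of a maximum over many nearly orthogonal configurations with a prescribed mean is an idea of Subag [22] and Chen, Panchenko and Subag [9]. Removing correlations by conditioning on a few coordinates follows [4, 20]. Our count of nearly tied entities is in the spirit of Beier and Vöcking [6].

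## 2 Problem Formulations

### 2.1 Set Partitioning Formulation

Entity $i\in[I]$ has a design matrix $X_i\in\mathbb R^{L\times J}$ and responses $y_i\in\mathbb R^L$. Put
$$f_i(\beta)=\|y_i-X_i\beta\|^2,\qquad c_S=\min_\beta\sum_{i\in S}f_i(\beta).$$
A partition into $K$ clusters is feasible if every cluster has at least $n\ge1$ entities. Let OPT be the least total cost of a feasible partition. Let $\mathscr S$ be the family of sets, called columns, that occur in feasible partitions. The linear relaxation is
$$\mathrm{LP}=\min\Big\{\sum_{S\in\mathscr S}c_Sz_S:\ \sum_Sz_S=K,\quad\sum_{S\ni i}z_S=1\ \ (i\in[I]),\quad z\ge0\Big\}.\tag{1}$$

**Theorem 1.** *Let $K=2$, and suppose that $X_i^\top X_i=w_iM$ for one matrix $M$ and numbers $w_i>0$. Then $\mathrm{LP}=\mathrm{OPT}$ for all responses $y_i$.*

In particular, MSSC with two clusters has no integrality gap, although it is NP-hard [1].

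### 2.2 Random Instances

Fix $K\ge2$ and distinct vectors $\theta_1,\dots,\theta_K\in\mathbb R^K$, regarded as vectors of $\mathbb R^J$ by appending zeros. Assume that $\theta_1,\theta_2$ is the unique closest pair, and put $\Delta=\|\theta_1-\theta_2\|$. The entities form planted clusters $P_1,\dots,P_K$ of size $I/K$, and $\kappa(i)$ is the planted label of $i$. The data are
$$y_i=X_i\theta_{\kappa(i)}+\xi_i,$$
where all entries of all $X_i$ and $\xi_i$ are independent standard normal variables. By rotation invariance, the choice of coordinates for the $\theta_k$ is no restriction.

We let $J\to\infty$ with
$$J^3\le I\le J^{O(1)},\qquad L/\log J\to\alpha\in(0,\infty),\qquad n\le I/(2K).$$
Define
$$\rho=(1+\Delta^2/4)^{-L/2},\qquad m=J\rho^2,\qquad\tau=1-\alpha\log(1+\Delta^2/4).$$
Thus $m=J^{\tau+o(1)}$. Up to a logarithmic factor, $\rho$ is the fraction of entities that fit a wrong model better than their own.

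Positive constants $c$ and $C$ depend only on the fixed parameters and may change from line to line. We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le(\log J)^Cy$. We write $x\gtrsim y$ if $x\ge y/(\log J)^C$.

## 3 Algorithms

### 3.1 Column Generation

Column generation solves (1). The next theorem says when this solves the clustering problem.

**Theorem 2.** *With probability tending to one, the following hold.*

*(a) If $\tau<0$, then (1) has a unique optimal solution, and it is integral.*

*(b) If $\tau>0$, then $J^2\rho^3/I\lesssim\mathrm{OPT}-\mathrm{LP}\lesssim J^2\rho^3/I$.*

The threshold does not involve $I$. By comparison, the optimum misplaces entities until $I\rho$ falls to about one, which takes at least six times as many observations per entity.

### 3.2 Branch-and-Price

A branching step of *arity* $b$ selects at most $b$ entities and creates children. Each child carries a condition that depends only on how a partition groups these entities. Every feasible partition must satisfy the condition of some child.

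The relaxation at a node is (1) with some columns deleted. We require only that a column is kept if it occurs in a feasible partition satisfying all conditions on the path to the node. A finite tree is *complete* if the relaxation at each leaf is infeasible or has value at least OPT. Any run that proves optimality with such steps produces a complete tree.

Ryan–Foster branching has arity two. Its "together" child deletes the columns containing exactly one of two given entities. Its "apart" child deletes those containing both.

**Theorem 3.** *Let $\tau>0$. There is a constant $C$ such that, with probability tending to one, the following hold.*

*(a) For every $b$, every complete tree with steps of arity $b$ has at least $2^{\lfloor m/(b\log^CJ)\rfloor}$ leaves.*

*(b) Some complete Ryan–Foster tree has at most $2^{m\log^CJ}$ nodes.*

*Hence, for fixed $b\ge2$, the smallest complete tree has $\exp(J^{\tau+o(1)})$ nodes.*

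**Example.** If $\Delta=2$, then $m=J2^{-L}$. With $L\sim1.01\log_2J$, the root suffices. With $L\sim\frac12\log_2J$, the smallest tree has $\exp(J^{1/2+o(1)})$ nodes.

The scale $m$ arises as follows. Near the boundary between clusters 1 and 2, the costs of moving single entities are spaced about $1/(I\rho)$ apart. Refitting makes two moves interact by about $\pm\sqrt J/I$. The $q$ cheapest moves are therefore undecided as long as $q/(I\rho)\le\sqrt{qJ}/I$, that is, $q\le m$.

An integral solution must make one choice for these entities. A fractional solution may use different distributions of choices in the two clusters, provided that their means agree. This is profitable because an entity's residual vectors under the two models are not parallel, so the two clusters see different interactions.

## 4 Conclusions

For Gaussian mixtures of regressions, the quantity $J(1+\Delta^2/4)^{-L}$ governs both the integrality of the set partitioning relaxation and the size of branch-and-price trees. Below the threshold the root gap is very small, yet closing it takes exponentially many nodes.

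The lower bound concerns exact proofs of optimality and does not cover cutting planes. The results are asymptotic, and the small instances of [19] lie outside their range. We do not know whether the analogue of Theorem 3(a) holds for MSSC with three or more clusters.

# APPENDIX

## A Proof of Theorems

### A.1 Proof of Theorem 1

Scale $M$ so that $\sum_iw_i=1$, and put $w(S)=\sum_{i\in S}w_i$. Let $\bar\beta$ be a least squares fit to all entities. Define
$$g_S=\sum_{i\in S}X_i^\top(y_i-X_i\bar\beta),\qquad Q(S)=g_S^\top M^+g_S,$$
where $M^+$ is the pseudoinverse. Completing the square gives $c_S=\sum_{i\in S}f_i(\bar\beta)-Q(S)/w(S)$. Since $g_{[I]}=0$, a set and its complement have the same $Q$. Therefore
$$\mathrm{OPT}=c_{[I]}-\Gamma,\qquad\Gamma=\max_{S\in\mathscr S}\frac{Q(S)}{w(S)(1-w(S))}.$$
Every feasible $z$ has $\sum_Sz_S=2$ and $\sum_Sz_Sw(S)=1$. Hence
$$\sum_Sc_Sz_S\ge c_{[I]}-\Gamma\sum_Sz_S(1-w(S))=\mathrm{OPT}.\qquad\square$$

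### A.2 Properties of the Optimal Partition

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(I^{-10})$. Matrix norms are operator norms unless marked $F$. We use three standard facts.

- An $s\times d$ standard Gaussian matrix with $s\ge d$ has all singular values within $\sqrt d+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$ [12].
- A 1-Lipschitz function of a standard Gaussian vector is within $t$ of its mean, except with probability $2e^{-t^2/2}$.
- If $B$ is an $s\times d$ standard Gaussian matrix with $s\le d$, then $BB^\top=(D+R)(D+R)^\top$. Here $D$ is diagonal with $D_{jj}\sim\chi_{d-j+1}$, and $R$ is strictly lower triangular with independent standard normal entries (Bartlett's decomposition [18]).

Write $X_i=(A_i,B_i)$, where $A_i$ holds the first $K$ columns. The $B_i$ are independent of all $A_i$ and $y_i$. A set subscript denotes stacking, and $H_S=X_S^\top X_S$. Put
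$$r^0_{ik}=y_i-X_i\theta_k,\qquad\Delta_{ikl}=\|X_i(\theta_k-\theta_l)\|,\qquad M_i=\min_{l\ne\kappa(i)}f_i(\theta_l)-f_i(\theta_{\kappa(i)}).$$
Let $\rho_{kl}=\mathbb Ee^{-\Delta_{ikl}^2/8}=(1+\|\theta_k-\theta_l\|^2/4)^{-L/2}$. Then $\rho_{12}=\rho\le J^{-c}$, and $\rho_{kl}\le\rho J^{-c}$ for every other pair.

**Lemma 4.** *W.o.p., the following hold for all $i$, $k$ and $S\subseteq[I]$.*

*(a) The singular values of $(A_i,\xi_i)$ lie in $[c\sqrt L,C\sqrt L]$.*

*(b) $\|B_SB_S^\top-J\,\mathrm{Id}\|\lesssim\sqrt{|S|J}+|S|$, and $\|X_S\|^2\lesssim J+|S|$.*

*(c) $H_S\succeq(L|S|/2-CI)\,\mathrm{Id}$. The projection of $\xi_S$ on the span of $y_S-\xi_S$ and the columns of $X_S$ has squared norm at most $CI$.*

*(d) For all signs, $\|\sum_{i\in S}\pm X_i^\top r^0_{ik}\|^2\le C(LI|S|+L^2|S|^2)$. Also $\|X_{P_k}^\top\xi_{P_k}\|\lesssim\sqrt{IJ}$.*

*(e) At most $IJ^{-c}$ entities have $M_i\le cL$. If $\tau>0$, then $\#\{M_i\le1\}\lesssim I\rho$ and $\#\{M_i\le-1\}\gtrsim I\rho$.*

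*Proof.* In (a), the distance of a column from the span of the others is $\chi_{L-K}$. It is below $\delta\sqrt L$ with probability at most $(C\delta)^{L-K}$. As $L\ge c\log I$, a small constant $\delta$ gives the lower bound.

The other bounds in (a)–(c) follow from the singular value and $\chi^2$ tail estimates. Use a union bound over $I^{|S|}$ sets in (b), and over $2^I$ sets in (c).

For (d), condition on all $(A_i,\xi_i)$. We have $\|A_i^\top r^0_{ik}\|\le CL$, and the Gaussian matrix with rows $B_i^\top r^0_{ik}$ has norm at most $C\sqrt{LI}$. The second claim is a Gaussian tail bound given $\xi$.

For (e), given $X_i$, the difference $f_i(\theta_l)-f_i(\theta_{\kappa(i)})$ is $N(s,4s)$ with $s=\Delta_{i\kappa(i)l}^2$. It is at most $x$ with probability at most $e^{x/4-s/8}$. For $s\ge1$, it is at most $-1$ with probability at least $cs^{-1/2}e^{-s/8}$. After reweighting by $e^{-s/8}$, the variable $s$ is still a constant multiple of $\chi_L^2$. Average over $X_i$ and apply Chernoff bounds. $\square$

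**Lemma 5.** *Fix $X_i$ and $k\ne l$ with $\Delta_{ikl}\ge1$. Let $g(y_i)$ be defined on a ball, and suppose that its gradient differs by at most 1 from the gradient of $f_i(\theta_l)-f_i(\theta_k)$ in $y_i$. Then the event*
$$y_i\text{ lies in the ball},\qquad|g(y_i)|\le x,\qquad f_i(\theta_k)+f_i(\theta_l)\le2f_i(\theta_{\kappa(i)})+4$$
*has probability at most $Cxe^{-\Delta_{ikl}^2/8}$.*

*Proof.* With $\bar\theta=(\theta_k+\theta_l)/2$, we have $f_i(\theta_k)+f_i(\theta_l)=2f_i(\bar\theta)+\Delta_{ikl}^2/2$. On the event, the density of $y_i$ is thus at most $Ce^{-\Delta_{ikl}^2/8}$ times the $N(X_i\bar\theta,\mathrm{Id})$ density. Along each line parallel to $X_i(\theta_k-\theta_l)$, the function $g$ has slope at least 1. $\square$

Put $a=L^{2/3}$.

**Lemma 6.** *W.o.p., for every nonempty $S$ there is a $k$ with*
$$c_S-\|\xi_S\|^2+a(I/K-|S|)\ge|S\triangle P_k|-IJ^{-c}.\tag{2}$$

*Proof.* Let $Z=\min_\beta\sum_{i\in S}\|X_i(\beta-\theta_{\kappa(i)})\|^2$. The projection bound in Lemma 4(c) gives $c_S\ge\|\xi_S\|^2+Z/2-CI$. Let $\theta_k$ be nearest to a minimizing $\beta$. Every other $\theta_j$ is at distance at least $\Delta/2$ from $\beta$. The bound on $H_{S\cap P_j}$ therefore gives $Z\ge cL|S\setminus P_k|-CI$.

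With $q=|S\triangle P_k|$, the left side of (2) is thus at least $aq-CI$. This proves (2) unless $q\le2CI/a$.

In the remaining case $H_S\succeq cLI\,\mathrm{Id}$. Completing the square at $\theta_k$ and using Lemma 4(d) gives
$$c_S\ge\sum_{i\in S}f_i(\theta_k)-CL^{1/3}q-\tilde O(J).$$
For $i\notin P_k$ we have $f_i(\theta_k)-\|\xi_i\|^2\ge cL$, with at most $IJ^{-c}$ exceptions. For those the difference is at least $-CL$. Since $L^{1/3}\ll a\ll L$, (2) follows. $\square$

Let $C_1,\dots,C_K$ be the optimal partition, with labels $\ell(i)$, coefficients $\beta_k$, and residuals $r_{ik}=y_i-X_i\beta_k$. Put $s_{ik}=-1$ if $i\in C_k$, and $s_{ik}=1$ otherwise. Define
$$e_{ik}=s_{ik}\big(c_{C_k\triangle\{i\}}-c_{C_k}\big),\qquad d_{il}=e_{il}-e_{i\ell(i)},\qquad h_i=\min_{l\ne\ell(i)}d_{il}.$$
Thus $d_{il}$ is the cost of moving $i$ alone to cluster $l$. Finally, put
$$\gamma=\frac{\sqrt J}I,\qquad\eta(q)=\gamma q^{3/2}+\frac{q^2}I,\qquad G^k_{ij}=\frac{r_{ik}^\top B_iB_j^\top r_{jk}}{L|C_k|}\ \ (i\ne j),\qquad G^k_{ii}=0.$$

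**Lemma 7.** *W.o.p., the clusters can be numbered so that $|C_k\triangle P_k|\le IJ^{-c}$, $\|r_{ik}-r^0_{ik}\|\le J^{-c}$, $h_i\ge0$, and*
$$e_{ik}=\Big(1-\frac{s_{ik}J}{L|C_k|}\Big)\|r_{ik}\|^2+\tilde O(\gamma).\tag{3}$$
*For any fixed $c'>0$ and every $T$ of size $q\le IJ^{-c'}$,*
$$c_{C_k\triangle T}-c_{C_k}=\sum_{i\in T}s_{ik}e_{ik}-\sum_{i,j\in T}s_{ik}s_{jk}G^k_{ij}+\tilde O(q^2/I),\tag{4}$$
*and the restriction of $G^k$ to $T$ has norm $\tilde O(\eta(q)/q)$.*

*Proof.* Sum (2) over the optimal clusters and use $\mathrm{OPT}\le\|\xi\|^2$. This gives $|C_k\triangle P_k|\le IJ^{-c}$ after renumbering. The normal equations and Lemma 4(c),(d) then give $\|\beta_k-\theta_k\|\le J^{-c}$. The size constraints are slack, so $h_i\ge0$ and $\ell(i)$ minimizes $f_i(\beta_k)$.

*The last $J-K$ coordinates.* Let $\beta_k^\perp$ denote these coordinates, and let $\delta=\max_k\|\beta_k^\perp\|$. Obtain $\hat\theta_k$ from $\beta_k$ by setting them to zero and rounding the others to multiples of $1/I$. Let $\hat C_k$ be the set of entities that $\hat\theta_k$ fits best.

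There are $I^{O(1)}$ possible tuples $\hat\theta$, and for each fixed tuple $\hat C_k$ is independent of the $B_i$. So w.o.p., for all tuples,
$$\Big\|\sum_{i\in\hat C_k}B_i^\top(A_i,y_i)\Big\|+\Big\|\sum_{i\in\hat C_k}(B_i^\top B_i-L\,\mathrm{Id})\Big\|\lesssim\sqrt{IJ}.\tag{5}$$
By Lemma 5 and Chernoff bounds, w.o.p. the following also holds for all tuples and all dyadic $x\in[1/I,1]$. Only $\tilde O(1+I\rho x)$ entities have their two smallest values $f_i(\hat\theta_l)$ within $x$ of each other.

Lemma 4(b), applied to sets of $J$ entities, shows that $\max_l\|B_i\beta_l^\perp\|\lesssim\delta$ for all but $KJ$ entities. Hence $q_0=\max_k|C_k\triangle\hat C_k|\lesssim J+I\rho\delta$. The last $J-K$ normal equations, (5), and Lemma 4(b),(c) give $I\delta\lesssim\sqrt{IJ}+q_0$. As $\rho\le J^{-c}$, we conclude that
$$\delta\lesssim\sqrt{J/I},\qquad q_0\lesssim\sqrt{IJ}.$$
In particular $\|B_i\beta_k^\perp\|\lesssim J^{-1/2}$, which gives the bound on the residuals.

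*The expansion.* For $S=C_k\triangle T$, completing the square gives
$$c_S-c_{C_k}=\sum_{i\in T}s_{ik}\|r_{ik}\|^2-g^\top H_S^{-1}g,\qquad g=\sum_{i\in T}s_{ik}X_i^\top r_{ik}.$$
Here $\|g\|^2\lesssim q(J+q)$. By (5) and the bound on $q_0$, the matrix $H_S$ is within $\tilde O(\sqrt{IJ}+q)$ of the block diagonal matrix with blocks $A_{C_k}^\top A_{C_k}$ and $L|C_k|\,\mathrm{Id}$. Replacing $H_S$ by this matrix causes an error of
$$\tilde O\big(q(J+q)(\sqrt{IJ}+q)/I^2\big)=\tilde O(q^2/I),$$
because $I\ge J^3$. The first block also contributes $\tilde O(q^2/I)$. The second block contributes $\|\sum_{i\in T}s_{ik}B_i^\top r_{ik}\|^2/(L|C_k|)$.

The case $q=1$ identifies the diagonal terms with those in $e_{ik}$, which proves (4). Formula (3) and the norm bound follow from Lemma 4(b). $\square$

Let $\nu_{kl}(x)=\#\{i\in C_k:d_{il}\le x\}$ and $\bar h(T)=\sum_{i\in T}\min(h_i,1)$.

**Lemma 8.** *W.o.p., $\nu_{kl}(x)\lesssim1+I\rho_{kl}x$ for all $k\ne l$ and all $x\in[\gamma,1]$. For each such $x$, moreover, $\mathbb P(\min_ih_i\le x)\lesssim I\rho x+I^{-10}$.*

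*Proof.* The difficulty is that the $\beta_k$ depend on the entities being counted. We absorb this dependence into the noise of other entities.

Fix $k,l,x$ and a set $T$ of $q\le\log^2J$ entities. Write each $\xi_j=\xi_j^0+\xi_j^1$ as a sum of independent isotropic Gaussians, where $\xi_j^1$ has variance $(\log J)^{-10}$. Call $j$ *deep* if $M_j\ge3$ when computed with $\xi_j^0$ in place of $\xi_j$. By Lemmas 4 and 7, w.o.p. at least half of each planted cluster is deep, and each deep entity has $\ell(j)=\kappa(j)$. Let $\mathcal G$ be this event together with the conclusions of those lemmas.

Condition on $X$, on $\xi_j^0$ for $j\notin T$, and on $\xi_j^1$ for all $j\notin T$ except the deep entities of $P_k$. The sum of $X_j^\top\xi_j^1$ over the excepted entities is $N(0,\Sigma)$. On conditioning values compatible with $\mathcal G$, we have $\|\Sigma^{-1}\|\lesssim1/I$. Let $\zeta$ be this sum plus $z=X_T^\top\xi_T$.

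Consider partitions that put $T$ in cluster $k$ and give the deep entities outside $T$ their planted labels. Up to a common additive term, their objective depends on the remaining randomness only through $\zeta$. So the best such partition and its coefficients are functions of $\zeta$. On $\mathcal G\cap\{T\subseteq C_k\}$ it is the optimal partition.

On $\mathcal G$ we have $Jz^\top\Sigma^{-1}z\lesssim J^2/I$. In the norm defined by $\Sigma^{-1}$,
$$\|\zeta-z\|^2\ge\|\zeta\|^2/(1+1/J)-J\|z\|^2.$$
Hence the $N(0,\Sigma)$ density at $\zeta-z$ is at most a constant times the $N(0,(1+1/J)\Sigma)$ density at $\zeta$. At the cost of this constant, we may treat $\zeta$ as independent of $\xi_T$.

Now fix a value of $\zeta$ whose cluster sizes and coefficients obey Lemma 7. By (3), the event $\{i\in C_k,\ d_{il}\le x\}$ implies an event of the form in Lemma 5, with $\tilde O(x)$ in place of $x$. These events are independent over $i\in T$. Averaging over $X$ gives
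$$\mathbb E\Big[\mathbf 1_{\mathcal G}\binom{\nu_{kl}(x)}q\Big]\le\frac{\big((\log J)^CI\rho_{kl}x\big)^q}{q!}.$$
Markov's inequality with $q=\lfloor\log^2J\rfloor$ and dyadic $x$ proves the first claim. The case $q=1$ proves the second. $\square$

We record a consequence. For any fixed $C',c'>0$ there is $q_1\lesssim1+m$ such that, w.o.p.,
$$\bar h(T)\ge(\log J)^{C'}\eta(|T|)\qquad\text{whenever }q_1\le|T|\le IJ^{-c'}.\tag{6}$$
Indeed, put $q=|T|$ and $x=2(\log J)^{C'}\eta(q)/q$. Only $\tilde O(1+\sqrt{mq}+\rho q)$ entities have $h_i\le x$, and this is less than $q/2$ for $q\ge q_1$.

### A.3 Proof of the Upper Bounds

**Lemma 9.** *W.o.p., there are prices $\pi_i,\upsilon$ and a number $\eta_*\lesssim\gamma(1+m)^{3/2}$ with the following properties. The reduced cost $\bar c_S=c_S-\sum_{i\in S}\pi_i-\upsilon$ vanishes on every $C_k$, and each nonempty $S$ has a $k$ with*
$$\bar c_S\ge\bar h(S\triangle C_k)/16-\eta_*.\tag{7}$$

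*Proof.* Put $\upsilon=-aI/K$. For $i\in C_k$, put $\pi_i=e_{ik}+a_i$ with $a_i=\vartheta_k\min(h_i/4,a)$, and choose $\vartheta_k$ so that $\bar c_{C_k}=0$.

By Lemmas 4(e) and 7, all but $IJ^{-c}$ entities have $h_i\ge4a$ and $e_{i\ell(i)}=\|\xi_i\|^2+O(J^{-c})$. Also $\sum_{i\in C_k}e_{ik}=c_{C_k}+\tilde O(J)$. Hence $\vartheta_k=1+O(J^{-c})$ and
$$\sum_i\big|\pi_i-\|\xi_i\|^2-a\big|\le IJ^{-c}.$$
Lemma 6 now gives a $k$ with $\bar c_S\ge|T|-IJ^{-c}$, where $T=S\triangle C_k$. This proves (7) if $|T|\ge2IJ^{-c}$.

Otherwise apply (4). We have $s_{ik}(e_{ik}-\pi_i)\ge a_i$ for every $i$, because $a_i\le h_i/2$. Therefore $\bar c_S\ge\bar h(T)/8-\tilde O(\eta(|T|))$. By (6), the error is at most $\bar h(T)/16$ when $|T|\ge q_1$. It is $\tilde O(\eta(q_1))$ when $|T|<q_1$. $\square$

Every feasible $z$ has cost $\mathrm{OPT}+\sum_S\bar c_Sz_S$. So $\mathrm{LP}\ge\mathrm{OPT}-K\eta_*$, which is the upper bound in Theorem 2(b).

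If $\tau<0$, then $I\rho\gamma=\sqrt m$ is polynomially small. By Lemma 8, with probability tending to one, $\min_ih_i\ge\gamma J^c>16\eta_*$. Every column other than the $C_k$ then has positive reduced cost. This proves Theorem 2(a).

*Proof of Theorem 3(b).* Choose representatives $o_k\in C_k$ with $h_{o_k}\ge1$. By (6), there is $q_2\lesssim m$ such that all sets of $q_2$ entities have $\bar h\ge16K\eta_*$. Note also that $16K\eta_*\le1$.

Process the other entities in a fixed order. For entity $i$, branch on $(i,o_1),(i,o_2),\dots$ until a "together" branch ties $i$ to a representative. Stop at a node in any of three cases.

1. *Some entity is apart from all representatives.* Each column containing it omits every $o_k$.
2. *Some $o_l$ is tied to $q_2$ entities outside $C_l$.* Each column containing $o_l$ differs from $C_l$ on those entities, and from every other $C_k$ on $o_l$.
3. *Every entity is tied.* Each column contains a representative. The total weight is $K$, so each column of positive weight contains exactly one. Any feasible solution is then integral.

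In the first two cases, (7) shows that columns of total weight one have reduced cost at least $(K-1)\eta_*$. The remaining weight is $K-1$, with reduced costs at least $-\eta_*$. Thus the tree is complete.

A node is determined by its depth, its last branch, and the list of entities tied to a representative of another cluster. The depth is at most $IK$, and the list has at most $Kq_2$ entries. So there are $(IK)^{O(q_2)}=\exp(\tilde O(m))$ nodes. $\square$

### A.4 Proof of the Lower Bounds

Assume $\tau>0$, so that $J^c\le m\le J^{1-c}$. Let $\varepsilon=(\log J)^{-\Lambda}$, where the constant $\Lambda$ is chosen last. No hidden logarithmic exponent depends on $\Lambda$. Put
$$w=\varepsilon^{-4}\gamma\sqrt m,\qquad N=\lceil\varepsilon^{-5}m\rceil,\qquad W=\{i\in C_1\cup C_2:|e_{i1}-e_{i2}|\le w\}.$$
Lemma 8 gives $|W|\le N$ w.o.p.

For $u\in\{0,1\}^W$, modify the optimal partition by placing $i\in W$ in cluster 1 if $u_i=1$, and in cluster 2 otherwise. Call the clusters $S_k(u)$, and let $\mathrm{cost}(u)$ be their total cost. From now on, $G^k$ is restricted to $W$. By (4), for $k=1,2$,
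$$c_{S_k(u)}=(\text{an affine function of }u)-u^\top G^ku+O(\gamma m^{3/2}J^{-c}).\tag{8}$$

We first construct a distribution over nearly optimal partitions that correlates with independent noise.

**Lemma 10.** *With probability tending to one over the data, there are jointly distributed random vectors $u\in\{0,1\}^W$ and $\phi\in\mathbb R^W$ such that the $\phi_i$ are independent centered Gaussians of variance $O(L)$, and*
$$\mathbb E\,\mathrm{cost}(u)-\mathrm{OPT}\lesssim\varepsilon^2\gamma m^{3/2},\qquad\mathbb E\langle\phi,u\rangle\gtrsim\varepsilon m.$$

*Proof.* Associate with a feasible partition and its coefficients the vector $v$ with blocks $v_i=X_i(\theta_{\kappa(i)}-\beta_{\ell(i)})$. Its cost is $\|\xi\|^2+\Psi_\xi(v)$, where $\Psi_\xi(v)=\|v\|^2+2\langle\xi,v\rangle$. Let $\Phi(\xi)$ be the minimum of $\Psi_\xi$ over all partitions and coefficients, and let $v$ now denote the minimizer. Then $\Phi\le0$, $\|v\|\le2\|\xi\|$, and $\nabla\Phi=2v$ almost everywhere.

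Let $\xi'$ be an independent copy of $\xi$, and put
$$t=\varepsilon\gamma\sqrt m,\qquad\tilde\xi=\xi\cos t+\xi'\sin t.$$
Thus $t\le J/I$ and $tI\rho=\varepsilon m$. Tildes refer to the optimum for the noise $\tilde\xi$, and $\mathbb E'$ averages over $\xi'$ only.

W.o.p. the earlier lemmas hold for both data sets, and also $\|\xi_i'\|\lesssim1$ and $\|X_{C_k}^\top\xi'_{C_k}\|\lesssim\sqrt{IJ}$. The quantities that we estimate on this event are always at most $C(\|\xi\|^2+\|\xi'\|^2)$. By Cauchy–Schwarz, its complement contributes $\tilde O(I^{-4})$ to their means, which is negligible throughout.

*Step 1: few entities move.* Let $U=\{i:\tilde\ell(i)\ne\ell(i)\}$ and $q=|U|$. Subtracting the two sets of normal equations and using Lemma 4(b),(c) gives
$$\max_k\|\tilde\beta_k-\beta_k\|\lesssim\sqrt{(q+1)(J+q)}/I.$$
We also have
$$v_i-\tilde v_i=X_i(\tilde\beta_{\ell(i)}-\beta_{\ell(i)})+X_i(\tilde\beta_{\tilde\ell(i)}-\tilde\beta_{\ell(i)}).$$
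The second term vanishes outside $U$ and has norm $\tilde O(1)$. Summing the first term cluster by cluster, we obtain
$$\langle\xi',v-\tilde v\rangle=\sum_{i\in U}\langle\xi_i',X_i(\theta_{\tilde\ell(i)}-\theta_{\ell(i)})\rangle+O((q+1)J^{-c}).\tag{9}$$
In the same way, $\|X_{C_k}^\top(\tilde\xi-\xi)_{C_k}\|\lesssim t\sqrt{IJ}$ gives $|\langle\tilde\xi-\xi,v-\tilde v\rangle|\lesssim t(q+1)$.

Optimality of $\tilde v$ implies $\Psi_\xi(\tilde v)-\Phi(\xi)\le2\langle\tilde\xi-\xi,v-\tilde v\rangle$. By (4),
$$\sum_{i\in U}d_{i\tilde\ell(i)}\lesssim t(q+1)+\eta(q).$$
Since $q\le IJ^{-c}$ by Lemma 7, (6) applies and yields
$$q\lesssim m,\qquad\sum_{i\in U}d_{i\tilde\ell(i)}\lesssim\gamma m^{3/2},\qquad\|v-\tilde v\|^2\lesssim m.\tag{10}$$

*Step 2: the new partition is nearly optimal.* By Lemmas 4(e) and 7, only $\tilde O(I\rho)$ entities have $\ell(i)\ne\kappa(i)$. With Lemma 4(d), this gives $|\langle\xi,v\rangle|\lesssim I\rho+\sqrt{IJ}\lesssim I\rho$. The vectors $\xi$ and $\tilde\xi$ have the same law, and $\mathbb E[\xi\mid\tilde\xi]=\tilde\xi\cos t$. Hence
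$$\mathbb E[\Psi_\xi(\tilde v)-\Phi(\xi)]=-2(1-\cos t)\,\mathbb E\langle\xi,v\rangle\lesssim t^2I\rho=\varepsilon^2\gamma m^{3/2}.\tag{11}$$
The integrand is nonnegative. By Markov's inequality, the same bound holds for $\mathbb E'$ with probability tending to one.

*Step 3: it correlates with $\xi'$.* Put $\lambda=\cos t$. Given $X$, expand $\Phi=\sum_j\Phi_j$ into Hermite components of degree $j$. Then
$$\mathbb E\big(\Phi(\xi)-\mathbb E'\Phi(\tilde\xi)\big)^2=\sum_{j\ge1}(1-\lambda^j)^2\,\mathbb E\Phi_j^2,$$
while
$$4\,\mathbb E\|v\|^2=\sum_{j\ge1}j\,\mathbb E\Phi_j^2,\qquad2\,\mathbb E\|v-\tilde v\|^2=\sum_{j\ge1}j(1-\lambda^{j-1})\,\mathbb E\Phi_j^2.$$
Since $(1-\lambda^j)^2\le j(1-\lambda)\big[(1-\lambda^{j-1})+(1-\lambda)\big]$, averaging over $X$ and using (10) gives
$$\mathbb E\big(\Phi(\xi)-\mathbb E'\Phi(\tilde\xi)\big)^2\lesssim t^2m+t^4I\lesssim t^2m.\tag{12}$$

Next, $\Phi(\tilde\xi)\ge\lambda\Phi(\xi)+2\sin t\,\langle\xi',\tilde v\rangle$ and $\mathbb E'\langle\xi',v\rangle=0$. Therefore
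$$2\sin t\ \mathbb E'\langle\xi',v-\tilde v\rangle\ge(1-\lambda)|\Phi(\xi)|+\Phi(\xi)-\mathbb E'\Phi(\tilde\xi).$$
Assigning every entity to its best $\theta_k$ shows that $|\Phi(\xi)|\gtrsim I\rho$, by Lemma 4(e). So the first term on the right is $\gtrsim t\varepsilon m$. By (12), the rest is $\tilde O(t\sqrt m)$ with probability tending to one. Thus
$$\mathbb E'\langle\xi',v-\tilde v\rangle\gtrsim\varepsilon m.\tag{13}$$

*Step 4: restriction to $W$.* Keep the moves of entities of $W$ between clusters 1 and 2, and cancel all other moves. This defines $u$. On the exceptional event, cancel all moves.

By (10), only $\tilde O(\varepsilon^4m)$ cancelled moves have $d_{i\tilde\ell(i)}>w$. The others involve a pair of clusters different from $\{1,2\}$, and Lemma 8 bounds their number by $mJ^{-c}$.

Cancelling does not increase the linear terms in (4). It changes the quadratic and error terms by $\tilde O(\gamma\sqrt m\cdot\sqrt m\cdot\sqrt{\varepsilon^4m})$, and the sum in (9) by $\tilde O(\varepsilon^4m)$. With $\phi_i=\langle\xi_i',X_i(\theta_1-\theta_2)\rangle$, the lemma follows from (9), (11) and (13). $\square$

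We next show that the two clusters gain from using different distributions. For every entity, let $\bar r_{i1}=r^0_{i1}/\sqrt L$, and let $\bar r_{i2}$ be the positive multiple of $r^0_{i2}$ with the same norm. For $k=1,2$, put
$$\bar G^k_{ij}=\bar r_{ik}^\top B_iB_j^\top\bar r_{jk}/\sqrt J\ \ (i\ne j),\qquad\bar G^k_{ii}=0.$$
On $W$, the norms of $r^0_{i1}$ and $r^0_{i2}$ differ by $O(J^{-c})$. Lemmas 4(b) and 7 therefore give, on $W$,
$$\|G^k-K\gamma\bar G^k\|\le\gamma\sqrt NJ^{-c}.\tag{14}$$

**Lemma 11.** *W.o.p., the following holds for every set $T$ of at most $N$ entities and every law $\mu$ on $\{0,1\}^T$ with $\|\mathrm{Cov}\,\mu\|_F\le N^{0.8}$. Put $V=\operatorname{tr}\mathrm{Cov}\,\mu$. There are laws $\mu_1,\mu_2$ with the same mean as $\mu$ such that*
$$\sum_{k=1}^2\langle\bar G^k,\mathrm{Cov}\,\mu_k\rangle\ge\langle\bar G^1+\bar G^2,\mathrm{Cov}\,\mu\rangle+cV^{3/2}-N^{3/2}J^{-c}.$$

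*Proof.* If $V<N^{0.9}$, take $\mu_1=\mu_2=\mu$. Otherwise, we may assume that the mean $p$ lies on a grid of mesh $N^{-3}$, provided we allow Frobenius norm $2N^{0.8}$. Indeed, the mean can be moved to the grid and back by flipping each coordinate with probability at most $N^{-3}$. This changes each covariance by $O(N^{-3})$.

There are $\exp(\tilde O(N))$ pairs $(T,p)$. Condition on all $(A_i,\xi_i)$, fix one pair, and allow failure probability $\exp(-N\log^2J)$.

*Gaussian approximation.* Apply Bartlett's decomposition to $B_T$. With the allowed probability, $\|R\|+\|D-\sqrt J\,\mathrm{Id}\|\lesssim\sqrt N$. Hence
$$\|B_TB_T^\top-D^2-\sqrt J(R+R^\top)\|\lesssim N.$$
Let $R_{ij}$ denote the $L\times L$ blocks of $R$. Define symmetric matrices $\Gamma^k$ with zero diagonal by $\Gamma^k_{ij}=\bar r_{ik}^\top R_{ij}\bar r_{jk}$ for $i>j$. Then $\|\bar G^k-\Gamma^k\|\lesssim N/\sqrt J$. All covariance matrices have trace at most $N$, so we may replace $\bar G^k$ by $\Gamma^k$.

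Let $\sigma_i=\|\bar r_{i1}\|$, and let $\psi_i$ be the cosine of the angle between $\bar r_{i1}$ and $\bar r_{i2}$. Lemma 4(a) gives $c\le\sigma_i\le C$ and $|\psi_i|\le1-c$. The pairs $(\Gamma^1_{ij},\Gamma^2_{ij})$, $i>j$, are independent centered Gaussian pairs with variances $\sigma_i^2\sigma_j^2$ and correlation $\psi_i\psi_j$.

*Comparison.* Let $\mathcal C$ be the set of covariance matrices of laws with mean $p$ that have Frobenius norm at most $2N^{0.8}$. Define
$$F(\Gamma)=\max_{\Sigma\in\mathcal C}\langle\Gamma,\Sigma\rangle,\qquad\omega=\mathbb EF(\Gamma^1)=\mathbb EF(\Gamma^2).$$
Each entry of $\Gamma^1+\Gamma^2$ has standard deviation at most $2(1-c)\sigma_i\sigma_j$. The function $F$ is convex and positively homogeneous. Adding independent Gaussian entries and applying Jensen's inequality gives $\mathbb EF(\Gamma^1+\Gamma^2)\le2(1-c)\omega$.

All three maxima are $O(N^{0.8})$-Lipschitz in $R$. Thus, with the allowed probability,
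$$F(\Gamma^1)+F(\Gamma^2)\ge F(\Gamma^1+\Gamma^2)+2c\,\omega-\tilde O(N^{1.3}).$$
It remains to show that $\omega\ge cV^{3/2}$.

*Lower bound on $\omega$.* Put $V_i=p_i(1-p_i)$. Split $T$ into $T'$ and $T''$, each carrying at least a third of $V=\sum_iV_i$. Draw the coordinates $u_i$, $i\in T'$, independently with means $p_i$. For $j\in T''$, put
$$Z_j=\sum_{i\in T'}\Gamma^1_{ij}(u_i-p_i).$$
Given $u_{T'}$, draw the $u_j$ independently with means
$$p_j+\tfrac12V_j\big(\operatorname{sgn}Z_j-\mathbb E_u\operatorname{sgn}Z_j\big)\in[0,1].$$
This law has mean $p$. Its covariance $\Sigma$ satisfies
$$\langle\Gamma^1,\Sigma\rangle=\sum_{j\in T''}V_j\,\mathbb E_u|Z_j|+\sum_{j,j'\in T''}\Gamma^1_{jj'}\Sigma_{jj'}.\tag{15}$$

Let $x=(\sigma_i(u_i-p_i))_{i\in T'}$, and let $x'$ be an independent copy. Chebyshev's inequality gives $\|x\|^2\ge cV$, except with probability $O(1/V)$. Also $\mathbb E\langle x,x'\rangle^2\le CV$. For distinct $j,j'\in T''$, the arcsine formula for Gaussian signs now gives
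$$\mathbb E_\Gamma\big(\mathbb E_u\operatorname{sgn}Z_j\operatorname{sgn}Z_{j'}\big)^2=\mathbb E\Big(\frac2\pi\arcsin\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big)^2\le\frac CV.$$
Centering the signs can only reduce the Frobenius norm of their second moment matrix. Moreover, $\sum_{i\in T'}\Sigma_{ij}^2\le1$ for each $j$, by Bessel's inequality. Hence $\mathbb E_\Gamma\|\Sigma\|_F^2\le C(N+N^2/V)\le CN^{1.1}$, and $\Sigma\in\mathcal C$ with probability $1-o(1)$.

The first sum in (15) has mean at least $cV^{3/2}$ and variance $O(N)$. The entries of $\Gamma^1$ in the second sum are independent of $\Sigma$, so that sum has mean zero and variance $O(N^{1.1})$. Therefore $F(\Gamma^1)\ge cV^{3/2}$ with probability at least $1/2$. Concentration of $F$ gives $\omega\ge cV^{3/2}$. $\square$

*Proof of the lower bound in Theorem 2(b).* Fix data satisfying the preceding lemmas, and take $u,\phi$ from Lemma 10.

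We first remove the large correlations. If $u$ has covariance $\Sigma$, conditioning on a nonconstant coordinate $u_j$ reduces the expected trace by $\sum_i\Sigma_{ij}^2/\Sigma_{jj}\ge4\sum_i\Sigma_{ij}^2$. So, as long as $\mathbb E\|\mathrm{Cov}(u\mid u_Y)\|_F^2>N^{3/2}$, adding some coordinate to $Y$ reduces the expected trace by at least $4\sqrt N$. The trace starts below $N$. Hence some $Y\subseteq W$ satisfies
$$|Y|\le\sqrt N,\qquad\mathbb E\|\mathrm{Cov}(u\mid u_Y)\|_F^2\le N^{3/2}.$$

Let $p=\mathbb E[u\mid u_Y]$ and $V=\operatorname{tr}\mathrm{Cov}(u\mid u_Y)$. The vector $p$ takes at most $2^{\sqrt N}$ values, so $\mathbb E\langle\phi,p\rangle\lesssim N^{3/4}$. Since $\mathbb E\|u-p\|_1=2\mathbb EV$, we also have $\mathbb E\langle\phi,u-p\rangle\lesssim1+\mathbb EV$. Lemma 10 therefore forces
$$\mathbb EV\gtrsim\varepsilon m.$$
Values of $u_Y$ whose conditional covariance has Frobenius norm above $N^{0.8}$ have probability at most $N^{-0.1}$. They contribute at most $N^{0.9}$ to $\mathbb EV$.

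Apply Lemma 11 to each of the other conditional laws, leave the exceptional ones unchanged, and mix over $u_Y$. This gives laws $\mu_1,\mu_2$ with equal means. Give column $S_1(u)$ weight $\mu_1(u)$, column $S_2(u)$ weight $\mu_2(u)$, and each $C_k$ with $k\ge3$ weight one. Since the means agree, this solution is feasible for (1).

For a law with mean $p$, we have $\mathbb E\,u^\top G^ku=p^\top G^kp+\langle G^k,\mathrm{Cov}\,u\rangle$. By (8), (14), Lemma 11 and Jensen's inequality, the solution costs at most
$$\mathbb E\,\mathrm{cost}(u)-(\log J)^{-C}\varepsilon^{3/2}\gamma m^{3/2}.$$
By Lemma 10, for $\Lambda$ large enough this is at most
$$\mathrm{OPT}-\varepsilon^2\gamma m^{3/2}.\tag{16}$$
Finally, $\gamma m^{3/2}=J^2\rho^3/I$. $\square$

*Proof of Theorem 3(a).* Put $d=\varepsilon^{15}m$. Fix arbitrary values for at most $d$ coordinates of $u$, and overwrite these coordinates in both $\mu_1$ and $\mu_2$. The means still agree, so the solution stays feasible.

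Apply (4) to clusters 1 and 2. Their combined linear terms change by at most $dw$. Their quadratic terms change by $\tilde O(\gamma N\sqrt d)$, and the errors are $\tilde O(N^2/I)$. The total change is $\tilde O(\varepsilon^{5/2}\gamma m^{3/2})$. By (16), the cost remains below OPT.

Say that a subcube of $\{0,1\}^W$ *reaches* a node if all its partitions satisfy the conditions on the path to that node. All columns of these partitions are then kept at the node. So a node reached by a subcube with at most $d$ fixed coordinates is not a leaf of a complete tree.

The full cube reaches the root. Suppose a subcube reaches an internal node. If it also reaches a child, pass to that child. Otherwise, fix in all possible ways the at most $b$ coordinates inspected by the branching step. Each resulting subcube reaches some child, and no child is reached by all of them. So two distinct children are reached, each after fixing at most $b$ further coordinates.

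Repeating this argument yields at least $2^{\lfloor d/b\rfloor}$ leaves. Since $d=m(\log J)^{-15\Lambda}$, the proof is complete. $\square$
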